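# A Short Proof That Finding a Largest Well-Connected Set Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a parking lot or a robotic warehouse can be modeled by the size of a *largest well-connected set* (LWCS) of its underlying graph. Guo and Yu proved that finding an LWCS is NP-hard. We give a simpler proof. Given a graph $H$ with at least one edge, add three common neighbors for the ends of each edge, and make the original vertices a clique. A set is well-connected in the new graph exactly when its original vertices are independent in $H$. The key step is that, among three vertices, two are both inside or both outside any given set. It follows that the decision version of the problem is NP-complete, even on connected split graphs.

## I. Introduction

In a parking garage, space is divided between stalls and aisles. The aisles should form one connected region, and a car should be able to drive between any two stalls while all the others are occupied. Guo and Yu [1] formalized these two requirements in the notion of a *well-connected set* (WCS) and applied it to multi-robot path planning. Their main complexity result [1, Theorem III.1] states that finding a largest well-connected set (LWCS) is NP-hard.

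This paper gives a short proof of that theorem, together with NP-completeness of the decision version. We read the two requirements as one condition, which applies to any two stalls and also to any two aisle cells. Of any three vertices, some pair is then subject to the condition, however the space is divided. This lets us encode independent sets exactly. The only outside result used is the NP-completeness of Independent Set [2], [3], and the same argument also works directly from 3SAT.

**Related work.** The proof in [1] (see also [4, Ch. 4]) reduces from 3SAT, using a triangle for each variable, a vertex for each clause, and a hub. It analyzes how a WCS can meet each triangle, with the help of a proposition on articulation points, and then recovers an assignment by counting.

A second route goes through *connected dominating sets*, that is, connected vertex sets containing a neighbor of every other vertex. Domination and connected domination are NP-complete on split graphs [5], [6]. A standard reduction from Vertex Cover makes the vertices a clique and adds one vertex per edge. This hardness does not transfer verbatim, because the complement of a WCS need not be dominating. For example, three consecutive vertices of a cycle of length at least four form a WCS, whereas a connected dominating set of the cycle omits at most two vertices. To complete this route, one classifies the exceptional sets (as in [1, Proposition III.2]) and excludes them by their size. One then exchanges the added vertices of a dominating set for original ones.

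Our graph is that standard split graph with each added vertex tripled. Neither the split graph nor the replication of gadget vertices is a new device. The condition on same-side pairs also has a precedent: with shortest paths in place of arbitrary paths, it defines the *dual mutual-visibility sets* of Cicerone et al. [7], whose hardness proof likewise starts from Independent Set. The contribution here is the pigeonhole step and the resulting description of *all* WCSs of the constructed graph. It removes the triangle analysis, the hub and the counting argument of the first route. It also removes the exceptional sets, the size assumption and the exchange of the second.

**Organization.** Section II fixes the definitions, Section III contains the proof, and Section IV concludes.

## II. Problem Formulation

### A. Well-Connected Set

All graphs are finite, simple and undirected. Let $G(V,E)$ be connected and let $M\subseteq V$. Call a path *$M$-free* if none of its interior vertices lies in $M$. The following two notions are those of [1].

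**Definition** (Well-Connected Set (WCS)). The set $M$ is *well-connected* if (i) every two distinct vertices of $M$ are joined by an $M$-free path, and (ii) $V-M$ induces a connected subgraph of $G$.

**Definition** (Largest Well-Connected Set (LWCS)). An *LWCS* of $G$ is a WCS with as many vertices as possible. Its size is denoted by $n_c(G)$.

The *decision version* asks, given $G$ and an integer $K$, whether $n_c(G)\ge K$.

### B. Independent Set

A vertex set of a graph $H$ is *independent* if it does not contain both ends of any edge. Let $\alpha(H)$ be the largest size of such a set. The Independent Set problem asks, given $H$ and an integer $k$, whether $\alpha(H)\ge k$. It is NP-complete [2], [3, Problem GT20]. A graph is *split* if its vertices can be partitioned into a clique and an independent set.

## III. Theoretic Study

Say that two vertices are *on the same side* of $M$ if both lie in $M$ or both lie in $V-M$. Property (ii) says that every two distinct vertices of $V-M$ are joined by an $M$-free path. The definition of a WCS can therefore be read as follows.

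> (∗) $M$ is a WCS if and only if every two distinct vertices on the same side of $M$ are joined by an $M$-free path.

**Theorem III.1** (Intractability). *Finding an LWCS is NP-hard, and the decision version is NP-complete. Both statements hold even on connected split graphs.*

*Proof.* The decision version is in NP, since (∗) can be checked with one graph search for each pair of vertices.

Let $H(U,F)$ and $k$ be an instance of Independent Set. Edgeless instances are trivial, so assume $F\neq\emptyset$. To build $G(V,E)$, make $U$ a clique and, for each edge $uv\in F$, add three new vertices adjacent to $u$ and $v$ only (Fig. 1). Then $G$ is a connected split graph, and it is built in polynomial time. We claim that for every $M\subseteq V$,

$$M\text{ is a WCS of }G\iff M\cap U\text{ is independent in }H. \tag{1}$$

```
      .--- w1 ---.
     /            \
    u ---- w2 ---- v
     \            /
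      '--- w3 ---'
```

*Fig. 1: The three vertices added for an edge $uv$ of $H$. The edges of the clique $U$ are not drawn.*

($\Rightarrow$) Let $uv\in F$. Two of the three vertices added for $uv$ are on the same side of $M$, so by (∗) an $M$-free path joins them. Their only neighbors are $u$ and $v$, so this path has $u$ or $v$ in its interior. Hence $u$ and $v$ are not both in $M$.

($\Leftarrow$) The clique $C=U-M$ contains an end of every edge of $H$. So $C$ is nonempty, and every vertex of $G$ outside $C$ has a neighbor in $C$. Any two vertices of $G$ are therefore joined by a path whose interior lies in $C$. Such a path is $M$-free, so $M$ is a WCS by (∗).

By (1), an LWCS consists of a maximum independent set of $H$ and all $3|F|$ added vertices. Thus

$$n_c(G)=\alpha(H)+3|F|,$$

and $\alpha(H)\ge k$ if and only if $n_c(G)\ge k+3|F|$. ∎

**Remark.** No work is hidden in the choice of Independent Set over 3SAT, the starting point of [1]. Given a 3SAT formula in $n$ variables, append the clause $x\vee\bar x$ for each variable $x$, and let $m$ be the resulting number of clauses. Make the set $U$ of all $2n$ literals a clique, and for each clause add three vertices adjacent exactly to its literals. With clauses in place of edges, the two paragraphs proving (1) show that $M$ is a WCS if and only if $U-M$ meets every clause.

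Because of the appended clauses, a set of at most $n$ literals that meets every clause contains exactly one literal of each variable. Such a set is the same thing as a satisfying assignment. Hence the formula is satisfiable if and only if the graph has a WCS with at least $n+3m$ vertices.

## IV. Conclusions

We have reproved the intractability theorem of Guo and Yu with one kind of gadget and one use of the pigeonhole principle. The proof identifies every WCS of the constructed graph and gives NP-completeness on connected split graphs. Like the reduction in [1], it uses vertices of large degree, so it does not address grid maps.

## References

[1] T. Guo and J. Yu, "Well-connected set and its application to multi-robot path planning," arXiv:2402.11766, 2024.

[2] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.

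[3] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] T. Guo, "From theory to practice: Advancing multi-robot path planning algorithms and applications," Ph.D. dissertation, Rutgers University, 2025, arXiv:2506.09914.

[5] A. A. Bertossi, "Dominating sets for split and bipartite graphs," *Information Processing Letters*, vol. 19, no. 1, pp. 37–40, 1984.

[6] K. White, M. Farber, and W. Pulleyblank, "Steiner trees, connected domination and strongly chordal graphs," *Networks*, vol. 15, no. 1, pp. 109–124, 1985.

[7] S. Cicerone, G. Di Stefano, L. Drožđek, J. Hedžet, S. Klavžar, and I. G. Yero, "Variety of mutual-visibility problems in graphs," *Theoretical Computer Science*, vol. 974, art. 114096, 2023.
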